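# Truthful Aggregation of Conflicting Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which ways of aggregating beliefs into a modular, transitive relation give the sources no reason to lie. Call an operator *truthful* if no source can, by misreporting, remove a contradiction between its conditional beliefs and those of the group. We assume at least three worlds and conflict-free sources. We first consider transitive closures of pairwise votes that adopt unopposed opinions and reject unsupported ones. Such a closure is a truthful operator exactly when it is the rank-based operator of Maynard-Reid and Lehmann for some total pre-order of the sources. Next, a truthful operator that respects given ranks and sees only the pairwise tallies of each rank decides nothing that the rank-based operator leaves undecided, except between two worlds isolated by higher ranks. Finally, for sources that order the worlds linearly, we find the maximally decisive neutral, Paretian, truthful operators without assuming independence. They correspond to the maximal intersecting families of coalitions, and evaluating the majority one is PSPACE-complete.

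## 1 Introduction

Consider an agent that forms its beliefs from the reports of several sources. Maynard-Reid and Lehmann [2000] represent the result by a modular, transitive relation, which can record that the sources are in conflict. Their operator $AGR$ collects, for each pair of worlds, the opinions of the most credible sources that have one, and takes the transitive closure. It satisfies weakened forms of Arrow's conditions. Their work raises three questions: (1) Does anything single out this operator? (2) Can the number of sources behind an opinion be used alongside their rank? (3) What else is possible?

The weakened Arrow conditions do not answer the first question, since the closure of majority voting also meets them. We approach it through incentives. A source whose belief the group contradicts should not be able to remove the contradiction by lying. This requirement has force when conflicts are allowed, because an outvoted source may lie about other worlds in order to manufacture a cycle. Theorem 1 starts from any pairwise vote that adopts unopposed opinions and rejects unsupported ones. No ranking, symmetry or monotonicity is assumed. If the closure of the vote is a truthful operator, then the sources are totally pre-ordered and the operator is $AGR$. The credibility ranking is thus a consequence of truthfulness.

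The second question is posed at the end of their paper, and the journal version [Maynard-Zhang and Lehmann, 2003] extends the framework to voting. Theorem 2 shows that counting is almost useless to a truthful operator that respects rank. However the pairwise tallies are processed, they can settle a conflict of $AGR$ only between two worlds that higher-ranked sources have distinguished from all others.

For the third question, we construct the truthful closure of a vote, which anticipates every cycle that a lie could create. When the sources order the worlds linearly, every truthful Paretian operator is at most as decisive as such a closure (Theorem 3). In particular, there is a most decisive one among those that treat sources alike and worlds alike. It does let majorities prevail, but evaluating it is PSPACE-complete (Theorem 4). All results concern conflict-free sources and at least three worlds.

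We begin with definitions and a review of manipulation in Social Choice. We then define truthfulness, treat aggregation by rank and by count, and turn to the general case. The proofs are in Appendix A.

## 2 Preliminaries

Let $\mathcal W$ be a finite set of at least three worlds, and $S$ a set of $n\ge1$ sources. We write $R^+$ for the transitive closure of a relation $R$.

**Definition 1.** A relation $\prec$ is *modular* if $x\prec y$ implies $x\prec z$ or $z\prec y$, for all $x,y,z$. A *belief state* is a modular, transitive relation over $\mathcal W$. We say that $x$ *defeats* $y$, written $x\lhd y$, if $x\prec y$ and $y\not\prec x$.

We read $x\prec y$ as the opinion that $x$ is more likely than $y$. Note that a relation is modular iff its complement is transitive.

A belief state divides $\mathcal W$ into a sequence of blocks. Worlds in earlier blocks defeat those in later ones. Within a block either all pairs are related (*conflict*) or none are (*agnosticism*) [Maynard-Reid and Lehmann, 2000, Proposition 7]. Hence $\lhd$ is asymmetric and modular.

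A *cut* of an asymmetric, modular relation $R$ is a partition $(A,B)$ of $\mathcal W$ into non-empty sets with $A\times B\subseteq R$. If $xRy$, some cut has $x\in A$ and $y\in B$: take $A=\{z: zRy\}$.

The *choice set* $C(X,\prec)$ consists of the worlds of $X$ that no world of $X$ defeats. The beliefs conditional on $X$ are the sentences true throughout this set. Every non-empty $X\subseteq\mathcal W$ may serve as a condition.

**Definition 2.** A *profile* $P$ gives each source $s$ a conflict-free (irreflexive) belief state $<^s$. It is *linear* if every $<^s$ is a strict total order. An *operator* $F$ maps each profile to a belief state. An operator *on linear profiles* is defined on those only.

Source $s$ *supports* $(x,y)$ if $x<^sy$, *opposes* it if $y<^sx$, and otherwise *ties* the two worlds, written $x\sim y$. Worlds tied by a source compare in the same way, for that source, with every third world.

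An operator is *Paretian* if $x\prec y$ whenever all sources support $(x,y)$. It is *neutral* if it commutes with permutations of the worlds, and *anonymous* if it is invariant under permutations of the sources. We say that $F$ is *at most as decisive as* $F'$ if, at every profile, each defeat of $F$ is a defeat of $F'$.

**Definition 3** [Maynard-Reid and Lehmann, 2000]. Given a total pre-order of the sources by rank, $AGRRf(P)$ is the set of pairs $(x,y)$ supported by some source $s$ and tied by all sources ranked above $s$. The *rank-based operator* is $AGR(P)=AGRRf(P)^+$.

By Proposition 15 of that paper, $AGR(P)$ is a belief state.

## 3 Manipulation in Social Choice

Gibbard [1973] and Satterthwaite [1975] showed that a single-valued rule with at least three possible outcomes is manipulable or dictatorial. For set-valued rules the answer depends on what counts as a gain. Kelly [1977] and Barberà [1977] derive veto power when the choice sets are suitably rational. Duggan and Schwartz [2000] obtain a similar conclusion when neither optimists nor pessimists can gain.

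Our requirement excludes only an optimistic kind of gain, but does so under every condition. It adapts the weak drastic index of Everaere, Konieczny and Marquis [2007] from belief bases to belief states. Other notions are studied for merging by Chopra, Ghose and Meyer [2006], and for rankings by Bossert and Sprumont [2014] and Eberl and Lederer [2026].

Three results are close to ours.

- Coban and Sanver [2014] show that a weak independence condition, similar to the one $AGR$ satisfies, admits many rules. Some further requirement is therefore needed.
- Andréka, Ryan and Schobbens [2002] derive partially ordered priorities from independence, preservation of transitivity and further axioms. Closures of votes generally violate independence, and the priorities we derive are total.
- Brandt and Lederer [2023] characterize strategyproof rules based on majority margins, among them the top cycle. They choose from a fixed set of alternatives. Here all conditional choices come from one belief state, and the closure of majority voting becomes manipulable.

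The step of Theorem 1 that carries a verdict from one pair of worlds to another follows the pattern of Arrow [1963]. The use of opposite orders in Theorem 2 goes back to McGarvey [1953].

## 4 Truthful operators

### 4.1 Lying to create a conflict

**Example 1.** Three ground stations are diagnosing a silent probe. The fault is in the antenna ($a$), the battery ($b$) or the computer ($c$). They believe
$$s_1: a<b<c,\qquad s_2: b<c<a,\qquad s_3: a<c<b.$$
Majority voting gives $a\prec b\prec c$. On learning that the antenna works, the group blames the battery, while $s_3$ blames the computer. If $s_3$ reports $c<a<b$ instead, the majority relation is a cycle. Its closure puts all three worlds in conflict, and the group no longer contradicts $s_3$.

Call $P'$ an *$s$-variant* of $P$ if it is in the operator's domain and differs from $P$ at most in the report of $s$.

**Definition 4.** $F$ is *truthful* if, for every profile $P$, source $s$, $s$-variant $P'$ and non-empty $X\subseteq\mathcal W$,
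$$C(X,F(P))\cap C(X,<^s)=\emptyset\quad\text{implies}\quad C(X,F(P'))\cap C(X,<^s)=\emptyset .$$
Here $<^s$ is the state of $s$ in $P$.

It is enough to test conditions with two worlds. The next two propositions hold on either domain.

**Proposition 1.** *$F$ is truthful iff, whenever $x\lhd y$ at $P$ and $s$ opposes $(x,y)$ in $P$, we have $x\lhd y$ at every $s$-variant of $P$.*

### 4.2 Discussion

Truthfulness is a mild demand, which makes our negative results stronger. Suppose we also forbade a source to turn a tie into a defeat that it favors. On linear profiles, the defeats between two worlds would then depend only on the opinions about those worlds, and we would be back under Arrow's independence condition.

Our main tool is the set of defeats that a coalition secures by itself.

**Definition 5.** Given $F$ and $P$, a set $D\subseteq S$ *forces* $(x,y)$, written $x\lhd_Dy$, if $x\lhd y$ at every profile that agrees with $P$ on $D$.

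**Proposition 2.** *Let $F$ be truthful.*

1. *If $x\lhd_Dy$ and all members of $E\subseteq D$ oppose $(x,y)$, then $x\lhd_{D\setminus E}y$.*
2. *The relation $\lhd_D$ is asymmetric and modular.*

So a coalition that forces one defeat forces a whole cut. Moreover,
$$\lhd_{D\setminus\{s\}}\ \subseteq\ \lhd_D\ \subseteq\ \lhd_{D\setminus\{s\}}\cup<^s .$$
Each source can only refine what the others have secured, and only with its own opinions.

## 5 Aggregation by rank and by count

**Proposition 3.** *$AGR$ is truthful for every ranking of the sources.*

We give two converses. The first allows any way of voting on pairs and fixes the closure step. The second fixes the ranks and allows any processing of the counts.

### 5.1 Closures of votes

**Definition 6.** A *vote* $V$ specifies, for each ordered pair $(x,y)$ of distinct worlds, whether the pair is *adopted* or *rejected*, as a function of its set of supporters $Y$ and its set of opponents $N$. It must reject when $Y=\emptyset$, and adopt when $Y\neq\emptyset$ and $N=\emptyset$. We write $V(P)$ for the set of adopted pairs.

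The rule may differ from pair to pair. Quotas, weighted quotas, quotas within the highest rank that has an opinion, and $AGRRf$ are all votes.

**Theorem 1.** *Let $V$ be a vote. The following are equivalent:*

1. *$V(P)^+$ is a belief state for every profile $P$, and $P\mapsto V(P)^+$ is truthful.*
2. *$V=AGRRf$ for some total pre-order of the sources.*

*The pre-order is unique.*

In particular, a credibility order that is only partial leads to manipulation, unless its incomparabilities can be read as equal ranks.

### 5.2 Tallies

One might blame the closure step and hope to do better with scores, distances or path strengths. Fix the ranks of the sources.

**Definition 7.** $F$ is *tally-based* if $F(P)$ depends only on the number of supporters that each ordered pair has in each rank. It *respects rank* if $x\lhd y$ implies $(x,y)\in AGRRf(P)$.

Respecting rank still allows outvoting. It asks only that a defeat have one supporter in the highest rank with an opinion on the pair. With a single rank, it asks that a defeat have some supporter. $AGR$ has both properties.

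**Definition 8.** Suppose some source has an opinion on $\{x,y\}$, and let $r$ be the highest rank of such a source. The pair is *isolated* if no third world is tied with $x$ and $y$ by all sources ranked above $r$.

There are no isolated pairs when there is only one rank, or when the profile is linear.

**Theorem 2.** *Let $F$ be a truthful, tally-based operator that respects rank. At every profile, each defeat of $F$ is a defeat of $AGR$ or is between the worlds of an isolated pair. In particular, if all sources have the same rank, $F$ never produces a defeat that some source opposes.*

The exception is needed. Let one source outrank all the others, who share a rank. Start from its belief state, and order each of its two-world blocks by a majority of the others, leaving the block tied if the vote is even. This operator meets all the hypotheses and can outvote a source.## 6 General truthful aggregation

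Majorities can be used truthfully if we look beyond the tallies. On linear profiles, accept a cut when more than half of the sources have it, as in the consensus rule of Margush and McMorris [1981], and treat the resulting blocks as conflicts. Two accepted cuts are nested, since some source has both. A source that opposes a defeat belongs to no majority behind it, so the operator is truthful. We now determine how far such methods can go.

### 6.1 The truthful closure

A vote is *monotone* if an adopted pair stays adopted when any source becomes a supporter. It is *complete* if it adopts $(x,y)$ or $(y,x)$ whenever some source has an opinion on the pair. On linear profiles, a vote need only be defined when $Y\cup N=S$.

**Definition 9.** Fix a vote $V$ and a profile $P$. For $K\subseteq S$, let $V_K$ be the set of pairs that $V$ adopts when the members of $K$ are counted as supporters of every pair. Define, by downward induction on $K$,
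$$\prec_K\ =\ \Big(V_K\ \cup\ \bigcup_{s\notin K}\big(<^s\cap\prec_{K\cup\{s\}}\big)\Big)^+ .$$
The *truthful closure* of $V$ is $V^\sharp(P)=\ \prec_\emptyset$.

The idea is to admit in advance any opinion of a source that the source could have had admitted by lying. We say that $F$ *never overrules* $V$ if $x\lhd y$ at $P$ implies $(y,x)\notin V(P)$.

**Proposition 4.** *Let $V$ be a monotone, complete vote. On either domain:*

1. *$V^\sharp$ is a truthful, Paretian operator that never overrules $V$.*
2. *If $F$ is truthful and never overrules $V$, then each defeat of $F$ on a pair about which some source has an opinion is a defeat of $V^\sharp$.*

### 6.2 The maximally decisive operators

A family of subsets of $S$ is *intersecting* if every two members, equal or not, have a common element. A maximal intersecting family $\mathcal G$ is closed under supersets and contains exactly one set from each complementary pair.

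On linear profiles, let $V_{\mathcal G}$ adopt a pair iff its set of supporters is in $\mathcal G$. Let $MAJ$ adopt a pair iff at least half of the sources support it. These votes are monotone and complete, and their truthful closures are neutral. $MAJ^\sharp$ is also anonymous.

**Theorem 3.** *Let $F$ be a truthful, Paretian operator on linear profiles.*

1. *$F$ is at most as decisive as $V^\sharp$ for some monotone, complete vote $V$.*
2. *If $F$ is neutral, we can take $V=V_{\mathcal G}$ for a maximal intersecting family $\mathcal G$. If it is neutral and anonymous, we can take $V=MAJ$.*
3. *If $V_{\mathcal G}^\sharp$ is at most as decisive as $F$, for a maximal intersecting family $\mathcal G$, then the two operators have the same defeats. Different such families give different defeats.*

Thus, up to having the same defeats, the maximally decisive neutral operators in this class correspond exactly to the maximal intersecting families. In Arrow's setting the winning coalitions must form an ultrafilter [Kirman and Sondermann, 1972], which for finite $S$ means a dictator. Here they need only meet in pairs.

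The price is frequent conflict. Suppose a neutral, anonymous $F$ as above has a defeat at $P$, and take a minimal coalition that forces some pair. By Proposition 2 it forces a cut, and by minimality all of its members have that cut. The proof of Theorem 3 shows that the coalition is a strict majority. So $F$ decides nothing unless a strict majority shares a cut.

### 6.3 Computing the majority operator

Fix a linear profile with $n$ odd, and let $Z(x,y)$ be the set of opponents of $(x,y)$.

**Definition 10.** The *examination* of $(x,y)$ is a game between a Defender and a Challenger. It starts with current pair $(x,y)$ and with $Z(x,y)$ as the set of *lost* sources. In each round:

1. The Defender chooses a partition $(A,B)$ of $\mathcal W$ with the first world of the current pair in $A$ and the second in $B$.
2. The Challenger chooses a new current pair $(u,v)\in A\times B$, and $Z(u,v)$ is added to the lost sources.

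The Challenger wins as soon as a majority is lost. Otherwise the Defender wins.

**Proposition 5.** *If $x$ defeats $y$ under $MAJ^\sharp$, the Defender has a winning strategy in the examination of $(x,y)$. Otherwise the Challenger has one.*

**Example 2.** In Example 1, $MAJ^\sharp$ lets $a$ defeat $b$ and $c$, outvoting $s_2$, and leaves $b$ and $c$ in conflict. With equal ranks, $AGR$ decides nothing.

Now add a world $d$, and let the stations report $a<b<c<d$, $\ a<d<b<c$ and $b<c<a<d$. No cut separating $b$ from $c$ is shared by two stations, yet $b$ defeats $c$. The Defender plays $A=\{a,b\}$ until a source is lost. If the challenge was $(a,c)$, he plays $A=\{a\}$ from then on and loses only $s_3$. If it was $(b,d)$, he plays $A=\{a,b,c\}$ and loses only $s_2$.

**Theorem 4.** *Given the list of worlds, a linear profile with an odd number of sources, and two worlds $x,y$, it is PSPACE-complete to decide whether $x$ defeats $y$ under $MAJ^\sharp$.*

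By Theorem 3, this hardness is shared by every maximally decisive member of the class of neutral, anonymous, truthful, Paretian operators on linear profiles.

## 7 Conclusion

For conflict-free sources and at least three worlds, truthfulness singles out rank-based aggregation among the closures of votes. It also shows that a rank-respecting, tally-based operator gains nothing from the counts outside isolated pairs. Majorities can still prevail if the operator attends to which opinions are held by the same sources. On linear profiles we have found the most decisive neutral, Paretian ways of doing this.

Two cases remain open. We have not classified all truthful operators on profiles with ties, where a source may influence a pair on which it has no opinion. Nor have we treated sources that are themselves in conflict.

## A Proofs

### Proposition 1

For necessity, take $X=\{x,y\}$. If $s$ opposes $(x,y)$, its choice set is $\{y\}$, and this misses the group's choice set exactly when $x\lhd y$.

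For sufficiency, suppose the two choice sets from $X$ are disjoint at $P$. Fix $x\in C(X,F(P))$, and let $y\in C(X,<^s)$. Some $z\in X$ defeats $y$, and $z$ does not defeat $x$, so $x\lhd y$ by modularity. The same reasoning applied to $<^s$ gives $y<^sx$. Hence $x\lhd y$ at every $s$-variant, and $y$ stays outside the group's choice set. ∎

### Proposition 2

1. Let $s\in E$. A profile that agrees with $P$ on $D\setminus\{s\}$ is an $s$-variant of one that agrees with $P$ on $D$. By Proposition 1, $x\lhd_{D\setminus\{s\}}y$. Remove the members of $E$ one at a time.

2. Asymmetry is clear. Let $x\lhd_Dy$ and $z\notin\{x,y\}$. Let every source outside $D$ report a linear order with $y<z<x$. At this profile $x\lhd y$, so $x\lhd z$ or $z\lhd y$. All sources outside $D$ oppose both pairs. Part 1, applied to this profile and the coalition $S$, gives $x\lhd_Dz$ or $z\lhd_Dy$. ∎

### Proposition 3

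Suppose $x\lhd y$ at $P$ and $y<^sx$. Let $H$ be the set of sources ranked above $s$, and let $R$ be $AGRRf$ computed from $H$ alone. Write $u\approx v$ if all members of $H$ tie $u$ and $v$. This is an equivalence relation. Since $(y,x)\notin AGRRf(P)$, we have $x\not\approx y$.

Let $P'$ be an $s$-variant. Then $R$ is contained in both $AGRRf(P)$ and $AGRRf(P')$, and every other pair of $AGRRf(P')$ lies within an $\approx$-class. Membership of $(u,v)$ in $R$ depends only on the classes of $u$ and $v$. So a path from $y$ to $x$ in $AGRRf(P')$ would yield such a path in $R$, on omitting the steps within classes. This would contradict $x\lhd y$ at $P$. Hence $y\not\prec x$ at $P'$.

Finally, $R$ contains $(x,y)$ or $(y,x)$, so it contains $(x,y)$. Thus $x\lhd y$ at $P'$. ∎

### Theorem 1

Proposition 3 gives $2\Rightarrow1$. Assume 1.

We describe reports on three distinct worlds $x,y,z$ only. Sources not mentioned tie all three. In every report, the remaining worlds come after these three. No pair leading from a remaining world into the triple has a supporter, so every path of adopted pairs between worlds of the triple stays inside it.

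**Step 1: $V$ is complete.** Suppose $Y\cup N\ne\emptyset$, that $(x,y)$ is rejected at $(Y,N)$, and that $(y,x)$ is rejected at $(N,Y)$. Consider
$$Y:\ x\sim z<y,\qquad N:\ y<x\sim z.$$
No adopted pair in the triple involves $x$. By modularity of the closure, $(z,y)$ is rejected at $(Y,N)$ and $(y,z)$ at $(N,Y)$. Now consider
$$Y:\ x<z<y,\qquad N:\ y<x<z.$$
No adopted pair in the triple involves $y$, but $(x,z)$ is unopposed and so adopted. This contradicts modularity.

We record a consequence.

> $(*)$ Suppose $(x,y)$ has a non-empty set of supporters $Y$ and is rejected, and one of $(x,z),(z,y)$ is rejected. Then $y\lhd x$ whatever the members of $Y$ report. In particular, if they all *switch* to $x<z<y$, one of $(x,z),(z,y)$ is rejected afterwards.

Indeed, there is no path from $x$ to $y$, and $(y,x)$ is adopted by Step 1. So $y\lhd x$, and Proposition 2 applies.

**Step 2: verdicts do not depend on the pair.** Let $(x,y)$ be rejected at $(Y,N)$ with $Y\neq\emptyset$, and let $N'\supseteq N$ be disjoint from $Y$. Consider
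$$Y:\ z<x<y,\qquad N:\ z<y<x,\qquad N'\setminus N:\ z<x\sim y.$$
The pair $(x,z)$ has no supporter, so $(*)$ applies. After the switch, $(z,y)$ is unopposed and so adopted. Therefore $(x,z)$ is rejected at $(Y,N')$. Putting $z$ last instead of first in these three reports shows in the same way that $(z,y)$ is rejected at $(Y,N')$.

With $N'=N$, rejection survives replacing either world by a third one. Such replacements connect all ordered pairs; for instance, $(x,y)\to(x,z)\to(y,z)\to(y,x)$. We may therefore write $\mathrm{Rej}(Y,N)$ without naming the pair.

We have also shown that $\mathrm{Rej}$ is preserved by enlarging $N$. It is preserved by shrinking $Y$ as well: in the displayed profile with $N'=N$, let some members of $Y$ tie all three worlds, and use $(*)$.

**Step 3: supporters gain nothing by numbers.** Suppose $\mathrm{Rej}(Y,N)$ and $\mathrm{Rej}(Y',N)$, where $Y,Y'$ are disjoint and non-empty. Consider
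$$Y:\ z<x<y,\qquad Y':\ x\sim y<z,\qquad N:\ z<y<x.$$
Here $(x,y)$ is rejected. So is $(x,z)$, because $\mathrm{Rej}(Y',Y\cup N)$ by Step 2. After the switch, $(z,y)$ has supporters $Y\cup N$ and opponents $Y'$, so it is adopted by Step 1. By $(*)$, $(x,z)$ is then rejected. That is, $\mathrm{Rej}(Y\cup Y',N)$.

**Step 4: opponents gain nothing by numbers.** Suppose $\mathrm{Rej}(\{s\},N\cup N')$, where $N,N'$ are disjoint. Consider
$$s:\ z<x<y,\qquad N:\ y\sim z<x,\qquad N':\ y<x\sim z.$$
Here $(x,y)$ is rejected and $(x,z)$ has no supporter. By $(*)$, $\mathrm{Rej}(\{s\},N)$ or $\mathrm{Rej}(\{s\},N')$.

For distinct sources, define $t\sqsupset s$ iff $\mathrm{Rej}(\{s\},\{t\})$. Steps 2–4 show that
$$\mathrm{Rej}(Y,N)\iff\text{for each }s\in Y\text{ there is }t\in N\text{ with }t\sqsupset s. \tag{1}$$

**Step 5: $\sqsupset$ comes from a total pre-order.** It is asymmetric by Step 1. Let $t\sqsupset s$, and let $u$ be a third source. Consider
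$$s:\ z<x<y,\qquad t:\ y<x\sim z,\qquad u:\ z<x\sim y.$$
Again $(x,y)$ is rejected and $(x,z)$ has no supporter. By $(*)$, $\mathrm{Rej}(\{s\},\{u\})$ or $\mathrm{Rej}(\{s,u\},\{t\})$. Hence $u\sqsupset s$ or $t\sqsupset u$. So $\sqsupset$ is asymmetric and modular, which makes it the strict part of a total pre-order.

By (1), a pair is adopted iff some supporter is outranked by no opponent. This holds iff there is a highest-ranked supporter and every source above it ties the pair. So $V=AGRRf$. The pre-order is unique, since it can be read off from the verdicts with one supporter and one opponent. ∎

### Theorem 2

**Lemma 1.** *If $x\lhd y$ under $F$ at $P$ and $(y,x)\in AGRRf(P)$, then $\{x,y\}$ is isolated.*

*Proof.* Let $r$ be the highest rank with an opinion on the pair, and $S_r$ the set of sources of that rank. Let $X$ be the set of worlds tied with $x$ by all sources above $r$. Suppose the pair is not isolated, so that $|X|\ge3$.

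Freeze all reports outside $S_r$, and count those sources in every forcing coalition. Call a proper subset $D\subsetneq S_r$, together with reports for its members, *effective* if it forces some pair of worlds in $X$. A member of $S_r$ opposes $(x,y)$, so an effective set exists by Proposition 2. Choose one, $D$, of least size over all choices of reports. By Proposition 2 again:

> $(\dagger)$ No member of an effective set of size $|D|$ opposes a pair in $X$ that the set forces.

Let $D$ force $(u,v)$, with $u,v\in X$, and fix $t\in S_r\setminus D$. Let all of $S_r\setminus D$ oppose $(u,v)$. Then $r$ is the highest rank with an opinion on this pair. Since $F$ respects rank, some $s\in D$ supports it. Put $E=D\setminus\{s\}$, and keep the reports of $E$ fixed from now on.

*We may assume that $<^s$ is linear.* Let $L$ be a linear extension of $<^s$, and let $>^s$ be the reverse of $<^s$. Then $L'=\ >^s\cup\,(L\setminus<^s)$ is a linear order. The reports $(L,>^s)$ for $(s,t)$ give the same tallies as $(<^s,L')$. So they yield $u\lhd v$ whatever the members of $S_r\setminus(D\cup\{t\})$ report. The report $>^s$ opposes $(u,v)$, so $t$ can be dropped. Thus $D$ still forces $(u,v)$ when $s$ reports $L$.

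By Proposition 2, there is a partition $(A,B)$ of $X$ into non-empty sets such that $D$ forces all of $A\times B$. Any linear order $M$ and its reverse give the same tallies as $L$ and its reverse. So $E\cup\{s,t\}$ forces $A\times B$ when one of $s,t$ reports $M$ and the other reports its reverse. Dropping the latter source, we obtain:

> $(\ddagger)$ $E$, together with either one of $s,t$ reporting $M$, forces every pair in $(A\times B)\cap M$.

Since $|X|\ge3$, we can choose $a$ in one part and distinct $b,c$ in the other. Let $s$ report a linear order with $b<a<c$. We claim that $E\cup\{s\}$ forces $(b,c)$.

- If $a\in A$, it forces $(a,c)$ by $(\ddagger)$. By modularity it forces $(a,b)$ or $(b,c)$, and $(\dagger)$ excludes $(a,b)$.
- If $a\in B$, it forces $(b,a)$. So it forces $(b,c)$ or $(c,a)$, and $(\dagger)$ excludes $(c,a)$.

In the same way, $E\cup\{t\}$ forces $(c,b)$ when $t$ reports a linear order with $c<a<b$. When both reports are made, $b$ and $c$ defeat each other, a contradiction. ∎

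Now let $x\lhd y$ under $F$ at $P$, with $\{x,y\}$ not isolated. Put $R=AGRRf(P)$. Since $F$ respects rank, $(x,y)\in R$. It remains to show that $R$ has no path from $y$ to $x$.

Suppose it has one, and take a shortest. By Lemma 1 it has at least two steps. It crosses a cut of $\lhd$ separating $x$ from $y$, so it has a step $(v,u)$ with $u\lhd v$. By Lemma 1, $\{u,v\}$ is isolated. Let $r$ be the highest rank with an opinion on it.

The sources above $r$ all tie $u$ and $v$, and for each third world $z$ some of them distinguish $z$ from both. Hence $(z,u)\in R$ iff $(z,v)\in R$, and $(u,z)\in R$ iff $(v,z)\in R$. Taking $z$ to be the world before $v$ or after $u$ on the path, we can shorten the path. This is a contradiction. ∎

### Proposition 4

1. By downward induction, $\prec_K$ does not depend on the reports of $K$. We also have $\prec_K\ \subseteq\ \prec_{K\cup\{s\}}$ for $s\notin K$, again by downward induction. Indeed, $V_K\subseteq V_{K\cup\{s\}}$ by monotonicity, and the term for $s$ in Definition 9 is contained in $\prec_{K\cup\{s\}}$. The term for $t\ne s$ is contained in $<^t\cap\prec_{K\cup\{s,t\}}$ by the induction hypothesis.

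Write $\prec$ for $\prec_\emptyset$. It is transitive and contains $V(P)$, so $V^\sharp$ is Paretian and never overrules $V$.

For modularity, let $x\prec y$ and let $z$ be any world. Take a path from $x$ to $y$ in the relation whose closure is $\prec$. Each of its steps has a supporter, so some world $w$ on the path is distinguished from $z$ by some source. By completeness, $w\prec z$ or $z\prec w$. Hence $x\prec z$ or $z\prec y$.

For truthfulness, let $x\lhd y$ at $P$ and $y<^sx$. By Definition 9, $y\not\prec_{\{s\}}x$. The relation $\prec_{\{s\}}$ is the same at every $s$-variant $P'$ and contains $V^\sharp(P')$. So $y\not\prec x$ at $P'$. The pair $(y,x)$ is rejected at $P$ although $s$ supports it, so another source opposes it, and still does at $P'$. Completeness gives $x\prec y$ at $P'$.

2. Let forcing refer to $F$. We show by downward induction on $K$ that if $y\prec_Kx$, then $S\setminus K$ does not force $(x,y)$. The complement of a forced relation is transitive by Proposition 2, so it suffices to check the pairs that generate $\prec_K$.

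- If $(y,x)\in V_K$, let all of $K$ support $(y,x)$. Then $V$ adopts it, so $x$ does not defeat $y$ under $F$.
- If $s\notin K$, $y<^sx$ and $y\prec_{K\cup\{s\}}x$, then $S\setminus(K\cup\{s\})$ does not force $(x,y)$, by induction. By Proposition 2, neither does $S\setminus K$.

With $K=\emptyset$, a defeat $x\lhd y$ of $F$ gives $(y,x)\notin V^\sharp(P)$. If some source has an opinion on the pair, completeness gives $(x,y)\in V^\sharp(P)$. ∎

### Theorem 3

For distinct $x,y$, let $\mathcal G_{xy}$ consist of $S$ and all coalitions that force $(x,y)$ under $F$ with some reports. This family is closed under supersets. It does not contain $\emptyset$, since $F$ is Paretian.

Every member of $\mathcal G_{xy}$ meets every member of $\mathcal G_{yx}$. Otherwise two disjoint, non-empty coalitions could force opposite defeats at the same profile. Also, by Proposition 2, if $x\lhd y$ at a profile, then the set of supporters of $(x,y)$ is in $\mathcal G_{xy}$.

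1. Let $V$ reject $(y,x)$ iff its set of opponents is in $\mathcal G_{xy}$. The facts above say that $V$ is a monotone, complete vote that $F$ never overrules. Apply Proposition 4.

2. If $F$ is neutral, all the $\mathcal G_{xy}$ are the same intersecting family. Extend it to a maximal one, $\mathcal G$. Then $F$ never overrules $V_{\mathcal G}$. If $F$ is also anonymous, the common family is invariant under permutations of $S$. Being intersecting, it contains only sets with more than $n/2$ members, so $F$ never overrules $MAJ$. In both cases, apply Proposition 4.

3. Let all members of some $D\in\mathcal G$ report the same linear order $L$. For the vote $V_{\mathcal G}$, we claim that $\prec_K\ \subseteq L$ whenever $K\cap D=\emptyset$. A pair outside $L$ has no supporter in $D$ and is not in $V_K$. The terms for $s\in D$ in Definition 9 lie in $L$, and the other terms do so by downward induction. This proves the claim, and so $V_{\mathcal G}^\sharp(P)=L$.

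Given $x,y$, choose $L$ containing $(x,y)$, and let the sources outside $D$ oppose this pair. By hypothesis $x\lhd y$ under $F$, so $D\in\mathcal G_{xy}$. Thus $\mathcal G\subseteq\mathcal G_{xy}$ for all pairs.

Each member of $\mathcal G_{xy}$ now meets every member of $\mathcal G\subseteq\mathcal G_{yx}$, and so lies in $\mathcal G$ by maximality. Hence $F$ never overrules $V_{\mathcal G}$, and Proposition 4 shows that it has no further defeats.

Finally, if $\mathcal G'$ is another maximal intersecting family, take $D\in\mathcal G\setminus\mathcal G'$. At the profile just used, $V_{\mathcal G'}$ adopts $(y,x)$, so $x$ does not defeat $y$ under $V_{\mathcal G'}^\sharp$. ∎

### Proposition 5

Let $V=MAJ$. By completeness, $x\lhd y$ iff $y\not\prec_\emptyset x$.

For $u\neq v$, call $(K,u,v)$ *safe* if $v\not\prec_Ku$. A safe triple has three properties.

- The triple $(K\cup Z(u,v),u,v)$ is safe. This follows from Definition 9, adding one opponent at a time.
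- The set $K\cup Z(u,v)$ is not a majority, since $(v,u)\notin V_K$.
- Let $B=\{v\}\cup\{z:v\prec_Kz\}$ and $A=\mathcal W\setminus B$. Then $u\in A$, and by transitivity $(K,u',v')$ is safe for all $(u',v')\in A\times B$.

So if $(\emptyset,x,y)$ is safe, the Defender can keep the lost set and the current pair safe forever, and he wins.

Conversely, we show by downward induction on $K$ that if $v\prec_Ku$ and $u\ne v$, the Challenger wins from the pair $(u,v)$ and any lost set containing $K\cup Z(u,v)$. If $(v,u)\in V_K$, a majority is already lost. If $v<^su$ and $v\prec_{K\cup\{s\}}u$ with $s\notin K$, then $s\in Z(u,v)$ and the induction hypothesis applies.

In general there is a path from $v$ to $u$ whose steps are of these two kinds. Whatever partition the Defender chooses, some step goes from a world $v'\in B$ to a world $u'\in A$. The Challenger chooses $(u',v')$, and one of the two cases applies. ∎

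### Theorem 4

Definition 9 can be evaluated by a recursion of depth $n+1$ that stores a bounded number of relations at each level. So the problem is in PSPACE.

For hardness we use the truth problem for formulas
$$\exists\xi_1\forall\eta_1\cdots\exists\xi_k\forall\eta_k\ \varphi,$$
where $\varphi$ is a conjunction of $c\ge1$ clauses. This problem is PSPACE-complete [Stockmeyer and Meyer, 1973]. Let $\xi_t$ take values $\sigma\in\{-1,1\}$ and $\eta_t$ take values $\beta\in\{0,1\}$, and write literals as equations. After removing repeated literals and tautologous clauses and inserting dummy variables, we may assume that $k\ge2$ and that the indices of any two literals in a clause differ by at least two.

**The profile.** The worlds are $\pm1,\dots,\pm(2k+1)$. Their numerical order is the *base order*. The gap between $-1$ and $1$ has *level* $0$. The gap between $\sigma(2t-1+\beta)$ and $\sigma(2t+\beta)$ is called $(t,\sigma,\beta)$ and has level $t$.

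Each literal has a *move*, which changes the positions of some worlds on the line.

- For $\xi_t=\sigma$, the world $\sigma(2t+1)$ *jumps* to position $-\sigma(2t-\tfrac12)$.
- For $\eta_t=\beta$, the two worlds around gap $(t,1,\beta)$ are *swapped*, and so are the two around gap $(t,-1,\beta)$.

Each source orders the worlds by their positions after its moves. There are three kinds of sources.

- Each clause has one source, which makes the moves of its literals. These moves involve disjoint sets of worlds.
- Each literal $\xi_t=\sigma$ has $c$ *markers*, which make only its move.
- A further $c-1$ sources make no move.

Thus $n=2(k+1)c-1$, and a majority is $(k+1)c$ sources. We show that the Challenger wins the examination of $(-1,1)$ iff the formula is true. The theorem then follows from Proposition 5, since PSPACE is closed under complement.

**Lemma 2.** *If a source reverses the base order of two worlds, then either (a) one of them has strictly larger absolute value and the source makes it jump, or (b) they are adjacent and the source swaps them.*

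*Proof.* No source makes both $w$ and $-w$ jump. So if (a) fails, one of the two worlds, $v$, has maximal absolute value and does not jump. By symmetry let $v>0$. Its final position is at least $v-1$. If the other world $u$ jumps, its final position is at most $|u|-\frac32<v-1$, and the pair is not reversed. If neither jumps, only a swap of these two worlds can reverse them. ∎

By Lemma 2, each pair is reversed by at most $c$ markers and $c$ clause sources. So its base order is supported by at least $2kc-1\ge(k+1)c$ sources. If the Defender's set $A$ is not an initial segment of the base order, the Challenger therefore wins at once. We may assume that the Defender always chooses a gap between the two current worlds.

**Suppose the formula is true.** The Challenger plays in stages $t=1,\dots,k$, following a winning strategy for the existential variables. At the start of stage $t$ both current worlds have absolute value at most $2t-1$, so the Defender chooses a gap of level below $t$.

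If her strategy sets $\xi_t=\sigma$, she chooses the worlds $\sigma(2t+1)$ and $-\sigma(2t-1)$, which lie on opposite sides of that gap. The markers of this literal are lost, as are the sources of the clauses containing it. The Defender now has two options.

- He chooses a gap $(t,\sigma,\beta)$. She treats this as the move $\eta_t=\beta$ and chooses the two worlds around the gap. The sources of the clauses containing that literal are lost, and the next stage begins.
- He chooses a gap of level below $t$. She chooses $-\sigma(2t+1)$ and $\sigma(2t-1)$, and the other $c$ markers of index $t$ are lost. She then takes $c$ markers of each later index in turn, as above, reaching $(k+1)c$ in all.

If he always takes the first option, the resulting assignment satisfies $\varphi$. Then $kc$ markers and all $c$ clause sources are lost. In either case she wins.

**Suppose the formula is false.** The Defender keeps a partial assignment $\sigma_1,\beta_1,\dots,\sigma_t,\beta_t$ that follows a winning strategy for the universal variables. He chooses gap $(t,\sigma_t,\beta_t)$, or the central gap if $t=0$. He maintains the invariant that every lost source is a marker of a true literal or the source of a satisfied clause. Initially $t=0$, and no source is lost, by Lemma 2.

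Let the Challenger choose a pair across his gap, and consider a source that reverses it. In case (b) of Lemma 2, the pair surrounds his gap. The source's clause then contains $\eta_t=\beta_t$, and the invariant holds.

In case (a), the world of larger absolute value is some $\sigma(2t'+1)$, and the source makes the move of $\xi_{t'}=\sigma$. The values $t'$ and $\sigma$ are determined by the pair. If $t\ge1$, one world of the pair has sign $\sigma_t$ and absolute value at least $2t$. So $t'\ge t$, and there are three possibilities.

- If $t'=t$ and $\sigma=\sigma_t$, the literal is true, and the invariant holds.
- If $t'=t$ and $\sigma=-\sigma_t$, the other world is $2t\sigma_t$. The source leaves it in place, and the jump stops short of it, at $\sigma_t(2t-\frac12)$. So the pair is not reversed, and this case does not arise.
- If $t'>t$, the Defender extends the assignment to index $t'$. He sets $\xi_{t'}=\sigma$, gives the skipped existential variables any values, and follows his strategy for the universal ones. He then moves to gap $(t',\sigma,\beta_{t'})$. This is legal, since that gap lies between $\sigma(2t'+1)$ and his previous gap. The invariant is restored.

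Unless the last possibility occurs, he keeps his gap, which is always legal. His partial assignment always extends to one that falsifies a clause. So at most $kc$ markers and $c-1$ clause sources are ever lost, and he wins. ∎

## B Notation key

| Symbol | Meaning |
|---|---|
| $\mathcal W$, $S$, $n$ | worlds, sources, number of sources |
| $<^s$, $P$ | state of source $s$, profile |
| $\prec$, $\lhd$ | aggregate state, its defeats |
| $\lhd_D$ | defeats forced by coalition $D$ |
| $C(X,\prec)$ | choice set under condition $X$ |
| $AGRRf$, $AGR$ | rank-based vote, its transitive closure |
| $V$, $V^\sharp$ | vote, its truthful closure |
| $V_K$, $\prec_K$ | stages of the truthful closure |
| $\mathcal G$, $V_{\mathcal G}$ | maximal intersecting family, its vote |
| $Z(x,y)$ | opponents of $(x,y)$ |
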